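\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fast primal-dual methods for convex-concave saddle point problems with
relatively bounded coupling: optimal rates and the role of bilinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much Nesterov acceleration is available for smooth
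convex-concave saddle point problems when only first-order evaluations are
allowed. We assume that the mixed Hessian is bounded by $\sigma=\tan\phi$ times
the geometric mean of the two diagonal blocks, and show that the complexity is
governed by $q=\tan^2(\phi/2)$. If the condition numbers satisfy
$\log\kappa_x\ge(\log\kappa_y)^{3/2}$, the optimal number of evaluations per
digit of accuracy is $\Theta(\sqrt{\kappa_x\kappa_y^{\,q}})$, with absolute
constants. Thus every finite $\sigma$ improves the exponent in the general bound
$\sqrt{\kappa_x\kappa_y}$. In the merely convex-concave case, bilinear coupling
admits the residual rate $k^{-2}$, up to logarithms and without linear solves.
For nonlinear coupling no deterministic method improves on $k^{-(1+\cos\phi)}$,
and the optimal exponent is $2-\Theta(\phi^2)$. For general monotone operators
with the same angle the loss is at least linear in $\phi$. Hence, for small
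$\phi$, bilinear problems, saddle point problems and monotone equations have
three polynomially different complexities.
\end{abstract}

\section{Introduction}

Smooth convex-concave saddle point problems are a common model for constrained
optimization, imaging and two-player games. We consider
\begin{equation}\label{prob}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \cL(x,y):=
\frac{\mu_x}2\|x\|^2+\Phi(x,y)-\frac{\mu_y}2\|y\|^2,
\end{equation}
where $\Phi$ is convex-concave with $L$-Lipschitz gradient and
$\mu_x,\mu_y\ge0$. The condition numbers are $\kappa_x=L/\mu_x$ and
$\kappa_y=L/\mu_y$. The problem is \emph{merely convex-concave} if
$\mu_x=\mu_y=0$, and \emph{bilinear} if $\Phi(x,y)=f(x)+\ip{Kx}{y}-g(y)$.

Under bounds on the size of the coupling, the first-order complexity of
\eqref{prob} is known. In the merely convex-concave case the rate $1/k$ of
primal-dual methods \cite{CP} cannot be improved, even for bilinear problems
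\cite{OX}. In the strongly convex-concave case the optimal cost per digit is
$\sqrt{\kappa_x\kappa_y}$ \cite{LJJ,KG,ZHZ}. Wang and Li \cite{WL} refined this
bound using the norm of the mixed Hessian, and Podlipnova et al.\ \cite{Pod}
showed that the refinement is optimal for nonlinear coupling. If that norm is a
fixed fraction of $L$, these results gain only a constant factor. The same holds
for methods that split the operator into a gradient and a Lipschitz monotone
remainder \cite{LRY}.

He and Fang \cite{HF} obtain Nesterov's rate $1/k^2$ for the primal-dual gap of
merely convex-concave bilinear problems, together with convergence of the
iterates and an $o(1/k)$ residual. They identify the interaction of inertia with
the skew-symmetric coupling as the main obstacle. Their algorithm overcomes it
by solving a linear system involving $K^\top K$ at every step, and the
cancellation in their energy estimate rests on bilinearity. This raises two
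questions. When can the linear systems be dropped? Is bilinearity a convenience
of the proof, or is it needed?

By \cite{OX}, some restriction on the coupling is unavoidable. We use the
scale-invariant one, which compares the coupling with the curvature in the same
directions:
\begin{equation}\label{rel}
\ip{u}{\nabla^2_{xy}\Phi\,v}^2\le\sigma^2
\ip{\nabla^2_{xx}\Phi\,u}{u}\ip{-\nabla^2_{yy}\Phi\,v}{v}
\qquad\text{for all }u,v.
\end{equation}
Throughout, we write
\[
\sigma=\tan\phi,\qquad q=\tan^2\frac\phi2\in(0,1),\qquad
\text{so that}\quad\sigma=\frac{2\sqrt q}{1-q},\quad\frac2{1+q}=1+\cos\phi .
\]
Condition \eqref{rel} does not imply strong convexity. It is preserved by sums
and by arbitrary linear substitutions in $x$ and in $y$. For example, it holds
for $f(x)+\sum_i\varphi_i(P_ix,Q_iy)-g(y)$ with any convex $f,g$ and any
matrices $P_i,Q_i$, if the $\varphi_i$ are uniformly smooth and strongly
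convex-concave. For bilinear problems it is the second-order condition for area
convexity of Sherman \cite{Sher}. It places the numerical range of the Jacobian
of the saddle operator in the sector $|\arg\lambda|\le\phi$. Azizian et al.\
\cite{Az} used spectral conditions of this kind to prove lower bounds and local
acceleration. Our results are global, and are summarized as follows.

{\bf (a) The optimal rate.} Let $\log\kappa_x\ge(\log\kappa_y)^{3/2}$. This
covers a convex-strongly concave problem with a small regularization in $x$. For
large $\kappa_x$, we prove that the optimal number of evaluations needed to
reduce the distance to the saddle point by a factor $\varepsilon\le1/\kappa_x$ is
\[
\Theta\Bigl(\sqrt{\kappa_x\,\kappa_y^{\,q}}\ \log\frac1\varepsilon\Bigr),
\]
with constants independent of $\sigma$ and of the dimension
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The formula passes from
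Nesterov's bound at $\sigma=0$ to the general minimax bound at $\sigma=\infty$.
It is attained by an explicit single-loop method.

{\bf (b) The role of bilinearity.} For $\kappa_x=\kappa_y=\kappa$ we obtain the
following exponents of $\kappa$. They also apply to reaching the residual
$\varepsilon$ in a merely convex-concave problem with initial distance $R$, with
$\kappa=LR/\varepsilon$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class with angle $\phi$ & Exponent & Result\\
\hline
bilinear saddle point problems & $\frac12$ & Proposition~\ref{prop:bil}\\
all saddle point problems & between $\frac12+\frac q2$ and $\frac12+32q$
 & Theorems~\ref{thm:bal}, \ref{thm:lower}\\
monotone equations & at least $\frac12+\frac{\phi}{2(\pi-\phi)}$
 & Proposition~\ref{prop:vi}\\
\hline
\end{tabular}
\end{center}
The first and last rows follow from classical tools; the middle row is the new
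one. It shows that nonlinear coupling destroys the rate $1/k^2$ for every
$\sigma>0$. It also shows that, for $\sigma\le1/60$, saddle point problems are
polynomially easier than monotone equations with the same angle. Shugart and
Altschuler \cite{SA} separated the two problems by a constant factor in the
quadratic case. We do not determine the exact exponent in the middle row.

\subsection{Organization}

Section~\ref{sec:pre} fixes the oracle model and reformulates \eqref{rel}.
Section~\ref{sec:alg} constructs and analyzes the optimal algorithm.
Section~\ref{sec:bal} treats equal condition numbers and the merely
convex-concave case. Section~\ref{sec:low} proves the lower bounds, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We normalize $L=1$ and write
\[
z=(x,y),\quad G=(G^x,G^y):=(\nabla_x\Phi,-\nabla_y\Phi),\quad
M:=\operatorname{diag}(\mu_xI,\mu_yI),\quad F(z):=G(z)+Mz .
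\]
The saddle points $z^*$ are the zeros of $F$. We call $\|F(z)\|$ the residual
and $\cL(x,y^*)-\cL(x^*,y)$ the primal-dual gap. A query returns $\Phi$ and $G$
at one point. Methods are deterministic, know $\sigma,\mu_x,\mu_y$, and may
query arbitrary points. Only queries are counted. Unless stated otherwise, the
initial point is the origin. The letters $c,C$ denote positive absolute
constants, and $\Delta$ denotes the difference of a quantity between two points.

\begin{assumption}\label{ass}
The function $\Phi$ is convex-concave, its gradient is $1$-Lipschitz, and
\eqref{rel} holds almost everywhere with $0<\sigma<\infty$.
\end{assumption}

The assumption is unaffected by translations, by adding a linear function, by
orthogonal changes of $x$ and of $y$, and by exchanging the players. The next
result explains where $q$ comes from. Condition \eqref{rel} says that the game
remains monotone when one payoff is multiplied by $q$. Weighted monotonicity of
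games goes back to Rosen \cite{Ros}.

\begin{proposition}\label{prop:two}
Let $\Phi$ be convex-concave with $1$-Lipschitz gradient. Then \eqref{rel} holds
almost everywhere if and only if, for every pair of points,
\begin{equation}\label{two}
q\ip{\Delta G^x}{\Delta x}+\ip{\Delta G^y}{\Delta y}\ge0 .
\end{equation}
In that case we also have
\begin{equation}\label{coco}
\|\Delta G^y\|^2\le(1+\sigma^2)\ip{\Delta G}{\Delta z}.
\end{equation}
\end{proposition}

\begin{proof}
At a point where $G$ is differentiable, put
$P=\ip{\nabla^2_{xx}\Phi\,u}{u}\ge0$ and $Q=\ip{-\nabla^2_{yy}\Phi\,v}{v}\ge0$.
The Lipschitz map $(qG^x,G^y)$ is monotone if and only if the quadratic form of
its Jacobian,
\[
qP+Q-(1-q)\ip{u}{\nabla^2_{xy}\Phi\,v},
\]
is nonnegative almost everywhere. Replacing $u$ by $tu$, $t\in\R$, shows that
this is \eqref{rel} with $\sigma=2\sqrt q/(1-q)$.

Since $0\preceq-\nabla^2_{yy}\Phi\preceq I$, \eqref{rel} bounds the norm of the
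derivative of $G^y$ in the direction $(u,v)$ by
$\sqrt Q+\sigma\sqrt P\le\sqrt{(1+\sigma^2)(P+Q)}$. Here $P+Q$ is the quadratic
form of the Jacobian of $G$. Integration and the Cauchy--Schwarz inequality give
\eqref{coco} along almost every segment, and continuity gives it along all.
\end{proof}

We use two standard facts. Nesterov's method reduces the distance to the
minimizer of a smooth strongly convex function with condition number $\kappa$ by
a factor $\delta$ in $O(\sqrt\kappa\log(2\kappa/\delta))$ queries \cite{Nes}.
If $\mu_x=\mu_y=1/\kappa$, the extragradient method halves the distance to $z^*$
in $O(1+\kappa)$ queries \cite{Tseng}.

\section{Fast primal-dual algorithm}\label{sec:alg}

In this section Assumption~\ref{ass} holds, $\kappa_x,\kappa_y\ge1$, and
\begin{equation}\label{range}
\log\kappa_x\ge(\log\kappa_y)^{3/2}.
\end{equation}
The construction uses multipliers in the sense of Zames and Falb \cite{ZF}, with
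the exponential weights of Lessard, Recht and Packard \cite{LRP}. Algorithms
were designed from factorized multipliers in \cite{SE}. The implicit step is
removed by the relative-error device of Solodov and Svaiter \cite{SS}. What is
new is the pair of multipliers \eqref{Pi}.

\subsection{Continuous-time model and discrete scheme}

We begin with a formal motivation, which is not used in the proofs. Along a
closed curve, $\oint(\ip{G^x}{\dot x}-\ip{G^y}{\dot y})\,dt=0$. Add a multiple
of \eqref{two}, applied to $z(t),z(s)$ and integrated against $(t-s)^{-2}$. This
pairs $G^x$ and $G^y$ with the Fourier multipliers $i\omega+q\theta|\omega|$ and
$-i\omega+\theta|\omega|$, for any $\theta>0$. Their phases match the fractional
dynamic
\[
D^{\gamma_x}x+\nabla_x\cL=0,\qquad D^{\gamma_y}y-\nabla_y\cL=0,\qquad
\gamma_x=2-\tfrac2\pi\arctan(q\theta),\quad\gamma_y=\tfrac2\pi\arctan\theta .
\]
Its time scale $N$ should satisfy $N^{\gamma_x}=\kappa_x$ and
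$N^{\gamma_y}=\kappa_y$. For small $\theta$ we have $2-\gamma_x\approx q\gamma_y$,
which suggests $N^2\approx\kappa_x\kappa_y^q$.

We now define the discrete scheme. For a small absolute constant
$\eta_0\le e^{-1}$, set
\[
\eta=\frac{\eta_0}{\sqrt{\kappa_x\kappa_y^q}},\quad\rho=\frac1{\sqrt{1+\eta}},\quad
\ell=\log\frac{1+\rho}{1-\rho},\quad b=\log(15\kappa_y),\quad
\theta=\tan\frac{\pi b}{2\ell}.
\]
By \eqref{range},
$\ell\ge\log(1/\eta)\ge\log(1/\eta_0)+\frac12(\log\kappa_y)^{3/2}$. Hence
$b^3/\ell^2\le C_1$ for an absolute constant $C_1$ that does not depend on
$\eta_0$. For small $\eta_0$ we also have $\ell\ge2b$, so that $0<\theta\le1$.
On the unit circle $|\zeta|=1$, define
\begin{equation}\label{Pi}
\Pi_x(\zeta)=1-\rho\zeta+q\theta\,|1-\rho\zeta|,\qquad
\Pi_y(\zeta)=1-\rho\zeta^{-1}+\theta\,|1-\rho\zeta| .
\end{equation}
These functions are smooth and have positive real part. For $i\in\{x,y\}$ we can
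therefore expand $\log\Pi_i=\sum_{j\in\mathbb Z}\beta^i_j\zeta^j$, with real
coefficients. Put
\[
m_i=e^{\beta_0^i},\qquad A_i(\zeta)=\exp\sum_{j\ge1}\beta^i_j\zeta^j,\qquad
B_i(\zeta)=\exp\sum_{j\ge1}\beta^i_{-j}\zeta^j ,
\]
so that $\Pi_i(\zeta)=m_iA_i(\zeta)B_i(\zeta^{-1})$. Let $\mathsf a_j$ and
$\mathsf b_j$ be the diagonal matrices that act on block $i$ as the $j$th Taylor
coefficients of $A_i(\rho\zeta)/A_i(\rho)$ and $B_i(\rho\zeta)/B_i(\rho)$. Then
$\sum_j\mathsf a_j=\sum_j\mathsf b_j=I$.

\begin{algorithm}[H]
\caption{Fast primal-dual algorithm for \eqref{prob}}\label{alg}
\begin{algorithmic}
\State Set $v_{-1}=0$.
\For{$k=0,1,\ldots$}
\State Form the maps
\[
U_k(z)=\mathsf a_0z+\sum_{j=1}^k\mathsf a_jz_{k-j},\qquad
V_k(z)=\frac{v_{k-1}-\eta M^{-1}\bigl(\mathsf b_0G(z)
+\sum_{j=1}^k\mathsf b_jG(z_{k-j})\bigr)}{1+\eta}.
\]
\State Compute
\[
\bar z_k=U_k^{-1}(v_{k-1}),\qquad z_k=U_k^{-1}(V_k(\bar z_k)),\qquad
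v_k=V_k(z_k).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Inverting $U_k$ amounts to a shift and a division by two scalars. The method is
thus explicit, and it makes two queries per iteration. It stores all previous
iterates.

\subsection{Convergence analysis}

The first lemma shows that the effective stepsizes
$\tau_i:=\eta\kappa_iA_i(\rho)/B_i(\rho)$ are small.

\begin{lemma}\label{lem:fil}
If $\eta_0$ is small enough, then for $i\in\{x,y\}$:
\begin{itemize}
\item[(i)] $1\le m_i\le2$ and $\tau_i\le1/5$;
\item[(ii)] the Taylor coefficients of $A_i^{\pm1}$ and $B_i^{\pm1}$ have
$\ell^1$ norm at most $\eta^{-C}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\zeta=e^{-\mathrm i\omega}$ and
$\alpha(\omega)=\arg(1-\rho\zeta)\in(-\pi/2,\pi/2)$. Then
\begin{equation}\label{split}
\Pi_x=(1-\rho\zeta)(1+q\theta e^{-\mathrm i\alpha}),\qquad
\Pi_y=(1-\rho\zeta^{-1})(1+\theta e^{\mathrm i\alpha}).
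\end{equation}
The second factors have modulus in $[1,2]$, and $\log|1-\rho\zeta|$ has mean
zero. Hence $m_i\in[1,2]$.

Let $Q(\omega)=\sum_{j\ge1}\rho^j\sin j\omega=\rho\sin\omega/|1-\rho\zeta|^2$.
Both $Q$ and $\alpha$ are nonnegative on $[0,\pi]$. We have
$\arg\Pi_i=\sum_{j\ge1}(\beta^i_{-j}-\beta^i_j)\sin j\omega$ and
$\alpha=\sum_{j\ge1}\rho^j\sin(j\omega)/j$. Therefore
\[
\log\frac{B_i(\rho)}{A_i(\rho)}=\frac2\pi\int_0^\pi Q\arg\Pi_i\,d\omega,\qquad
\frac2\pi\int_0^\pi Q\alpha\,d\omega=-\log(1-\rho^2),\qquad
\int_0^\pi Q\,d\omega=\ell .
\]
Note that $\frac23\eta\le1-\rho^2\le\eta$.

On $[0,\pi]$, \eqref{split} gives $\arg\Pi_x\ge\alpha-q\theta$. Since
$\tan t\le t+t^3/2$ on $[0,\pi/4]$, we have $\frac2\pi\theta\ell\le b+2C_1$. Thus
$B_x(\rho)/A_x(\rho)\ge\eta^{-1}e^{-q(b+2C_1)}$, and
$\tau_x\le15e^{2C_1}\eta_0^2\le1/5$ for small $\eta_0$.

The derivative of $\arg(1+\theta e^{\mathrm i\alpha})$ with respect to $\alpha$
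is at most $1/2$. Hence
\[
\arg\Pi_y\ge-\alpha+\arctan\theta-\tfrac12(\tfrac\pi2-\alpha)
\qquad\text{on }[0,\pi].
\]
Moreover, $\frac2\pi\int_0^\pi Q(\frac\pi2-\alpha)\,d\omega=2\log(1+\rho)\le2\log2$.
It follows that $B_y(\rho)/A_y(\rho)\ge\frac12(1-\rho^2)e^b\ge5\eta\kappa_y$.
This proves (i).

For (ii) it suffices to show that $\sum_j|\beta_j^i|\le C\log(1/\eta)$. The
first factors in \eqref{split} contribute $-\log(1-\rho)$. The logarithms of the
second factors are bounded $1$-Lipschitz functions of $\alpha$. The function
$\alpha$ has total variation at most $2\pi$, and $|\alpha'|\le C/\eta$. So the
Fourier coefficients $c_j$ of these logarithms satisfy $|c_j|\le C/(1+|j|)$ and
$\sum j^2|c_j|^2\le C/\eta^2$. Use the first bound for $|j|\le\eta^{-2}$, and
the second one with the Cauchy--Schwarz inequality for the remaining $j$.
\end{proof}

The energy estimate is stated in the inner product
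\[
\ip{w}{w'}_*:=\sum_{i\in\{x,y\}}m_iA_i(\rho)B_i(\rho)\mu_i\ip{w^i}{w'^i}.
\]

\begin{lemma}\label{lem:en}
For arbitrary points $z_0,\dots,z_n$,
\begin{equation}\label{hard}
\sum_{k=0}^n\rho^{-2k}\Bigl\langle
M^{-1}\sum_{j=0}^k\mathsf b_j\bigl(G(z_{k-j})-G(z^*)\bigr),\
\sum_{j=0}^k\mathsf a_j(z_{k-j}-z^*)\Bigr\rangle_*\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
After a translation and the subtraction of an affine function, we may assume
that $z^*=0$, $G(0)=0$ and $\Phi(0)=0$. Consider first an infinite sequence,
with $z_k=0$ for $k<0$, such that $\hat z_k=\rho^{-k}z_k$ is square summable.
Then so is $\hat g_k=\rho^{-k}G(z_k)$. Let $\zeta$ act on sequences as the unit
delay. We claim that
\begin{equation}\label{soft}
\ip{\hat g^x}{\Pi_x\hat x}_{\ell^2}+\ip{\hat g^y}{\Pi_y\hat y}_{\ell^2}\ge0 .
\end{equation}

Bounding $\Phi(x',y)$ from below by convexity and from above by concavity gives
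\[
\Phi(z)-\Phi(z')\le\ip{G^x(z)}{x-x'}+\ip{G^y(z')}{y'-y}.
\]
Apply this to $(z_k,z_{k-1})$ with weight $\rho^{2-2k}$ and to $(z_k,0)$ with
weight $(1-\rho^2)\rho^{-2k}$. We obtain
\[
\rho^{-2k}\Phi(z_k)-\rho^{2-2k}\Phi(z_{k-1})\le
\ip{\hat g^x_k}{\hat x_k-\rho\hat x_{k-1}}
+\ip{\hat g^y_{k-1}}{\hat y_{k-1}-\rho\hat y_k}.
\]
The left-hand sides sum to zero, because $|\Phi(z)|\le\|z\|^2/2$. This proves
\eqref{soft} for the terms of \eqref{Pi} that do not contain $\theta$.

Next, sum \eqref{two} over the pairs $(z_k,z_{k-j})$ with weights $\rho^{-2k}$.
This gives
\begin{equation}\label{sym}
q\ip{\hat g^x}{S\hat x}_{\ell^2}+\ip{\hat g^y}{S\hat y}_{\ell^2}\ge0
\end{equation}
for $S=|1-\rho^j\zeta^j|^2$ and every $j\ge1$. Let
$W(\zeta)=\rho(\zeta+\zeta^{-1})/(1+\rho^2)$. The Laurent coefficients $w_{l,j}$
of $W^l$ are nonnegative and symmetric in $j$, and $W(\rho)=1$. Hence
\[
1-W(\zeta)^l=\sum_{j\ge1}w_{l,j}(\rho^j+\rho^{-j}-\zeta^j-\zeta^{-j})
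=\sum_{j\ge1}w_{l,j}\rho^{-j}|1-\rho^j\zeta^j|^2 .
\]
By the binomial series, $\sqrt{1-W}$ is a uniformly convergent convex
combination of the functions $1-W^l$. So \eqref{sym} holds for
$S=\sqrt{(1+\rho^2)(1-W)}=|1-\rho\zeta|$, and \eqref{soft} follows.

By the factorization, \eqref{soft} reads
$\sum_im_i\ip{B_i\hat g^i}{A_i\hat z^i}_{\ell^2}\ge0$. Given $z_0,\dots,z_n$,
continue the sequence so that $(A_i\hat z^i)_k=0$ for $k>n$. The continued
sequence $\hat z$ is square summable by Lemma~\ref{lem:fil}(ii). Only the terms
with $k\le n$ remain, and they form \eqref{hard}.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass} and \eqref{range}, Algorithm~\ref{alg} satisfies
\[
\|z_k-z^*\|\le(2\kappa_x)^C
\exp\Bigl(-\frac{ck}{\sqrt{\kappa_x\kappa_y^{\,q}}}\Bigr)\|z^*\|
\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Put $w_k=v_k-z^*$, $\delta_k=v_k-v_{k-1}$ and $E_k=U_k(z_k)-v_k$. By
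construction,
\[
E_k=V_k(\bar z_k)-V_k(z_k),\qquad E_k+\delta_k=\mathsf a_0(z_k-\bar z_k).
\]
Lemma~\ref{lem:fil}(i) and the Lipschitz continuity of $G$ give
\begin{align*}
\|E_k\|_*^2&\le\eta\sum_im_i\tau_i\|G^i(z_k)-G^i(\bar z_k)\|^2
\le\frac{2\eta}5\|z_k-\bar z_k\|^2,\\
\|E_k+\delta_k\|_*^2&=\eta\sum_i\frac{m_i}{\tau_i}\|z_k^i-\bar z_k^i\|^2
\ge5\eta\|z_k-\bar z_k\|^2 .
\end{align*}
Thus $\|E_k\|_*\le\frac{\sqrt2}5\|E_k+\delta_k\|_*$, and so
$\|E_k\|_*\le\frac25\|\delta_k\|_*$. We also have
\[
\ip{\delta_k}{w_k}_*=\tfrac12\bigl(\|w_k\|_*^2-\|w_{k-1}\|_*^2+\|\delta_k\|_*^2\bigr),
\qquad|\ip{w_k}{E_k}_*|\le\tfrac14\|w_k\|_*^2+\|E_k\|_*^2 .
\]
Since $\eta\le1/2$ and $1+\eta=\rho^{-2}$, these relations yield
\begin{equation}\label{step}
\ip{\delta_k+\eta w_k}{w_k+E_k}_*\ge
\tfrac12\bigl(\rho^{-2}\|w_k\|_*^2-\|w_{k-1}\|_*^2\bigr)+\tfrac\eta4\|w_k\|_*^2 .
\end{equation}

Let $e_k=\sum_{j>k}\mathsf a_jz^*$ and $e_k'=\sum_{j>k}\mathsf b_jz^*$. The
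second vector in \eqref{hard} equals $w_k+E_k+e_k$. Since $M^{-1}G(z^*)=-z^*$,
the first one equals $-(\delta_k+\eta w_k+\eta e_k')/\eta$. Lemma~\ref{lem:en}
therefore gives
\begin{equation}\label{sum}
\sum_{k=0}^n\rho^{-2k}\ip{\delta_k+\eta w_k+\eta e_k'}{w_k+E_k+e_k}_*\le0 .
\end{equation}
For a sequence $u$, write $[u]^2=\sum_{k=0}^n\rho^{-2k}\|u_k\|_*^2$. Put
$Z=\|z^*\|_*+[e]+[e']$. Then $[E]\le[\delta]\le3[w]+Z$. Substituting
\eqref{step} into \eqref{sum} and telescoping, we get
$\eta[w]^2\le CZ([w]+Z)$. Hence $[w+E+e]\le CZ/\eta$.

If $a_j$ are the Taylor coefficients of $A_i$, then
\[
\rho^{-k}\|e_k^i\|\le\frac{\|z^*\|}{A_i(\rho)}\sum_{j>k}|a_j|\rho^{j-k}.
\]
By Lemma~\ref{lem:fil}(ii), the sum of these bounds over $k$ is at most
$\eta^{-C}\|z^*\|$. The same holds for $e'$. By \eqref{range},
$\kappa_y\le e\kappa_x$. So $1/\eta$ and the equivalence constants of
$\|\cdot\|_*$ and $\|\cdot\|$ are at most $(2\kappa_x)^C$. Consequently
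$[w+E+e]\le(2\kappa_x)^C\|z^*\|$ for every $n$.

Finally, block $i$ of $\rho^{-k}(z_k-z^*)$ is obtained from that of
$\rho^{-k}(w_k+E_k+e_k)$ by the filter $A_i(\rho)/A_i(\zeta)$. Using
Lemma~\ref{lem:fil}(ii) once more, we conclude that
$\|z_k-z^*\|\le(2\kappa_x)^C\rho^k\|z^*\|$.
\end{proof}

\begin{remark}
Condition \eqref{rel} allows the mixed Hessian to have norm of order
$\min\{\sigma,1\}$. The bounds of \cite{WL,Pod} then contain the term
$\sqrt{\min\{\sigma,1\}\kappa_x\kappa_y}$. For $\sigma=1$, for example,
Theorem~\ref{thm:upper} replaces the factor $\kappa_y^{1/2}$ by
$\kappa_y^{3/2-\sqrt2}\approx\kappa_y^{0.086}$.
\end{remark}

\section{Acceleration in the balanced and merely convex-concave cases}\label{sec:bal}

In this section Assumption~\ref{ass} holds and $\kappa\ge2$. We write
$\psi(x)=\max_y\cL(x,y)$, and denote the maximizer by $y(x)$. The methods use
best responses and nested proximal steps, as in \cite{WL,LJJ}.

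\subsection{Bilinear coupling}

\begin{proposition}\label{prop:bil}
If $\Phi$ is bilinear and $\kappa_x=\kappa_y=\kappa$, then
$O((1+\sigma^2)\sqrt\kappa\log^2\kappa)$ queries suffice to halve the distance
to $z^*$.
\end{proposition}

\begin{proof}
We may assume $\sigma^2\le\kappa$, since otherwise the extragradient method
suffices. Absorb the quadratic terms of \eqref{prob} into $f$ and $g$. Then
$\psi=f+g^*\circ K$ and $\nabla g(y(x))=Kx$. For two points $x$ and their best
responses, put
\[
P=\ip{\Delta\nabla f}{\Delta x},\qquad
Q=\ip{\Delta\nabla g}{\Delta y}=\ip{K\Delta x}{\Delta y}.
\]
The mixed Hessian is constant. In \eqref{rel} we may therefore take the
essential infimum over $x$ and over $y$ separately, which gives
$Q^2\le\sigma^2PQ$. Since $\ip{\Delta\nabla\psi}{\Delta x}=P+Q$, both $\psi-f$
and $(1+\sigma^2)f-\psi$ are convex.

Let $D_f$ be the Bregman distance of $f$, and let $x^+$ minimize
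$\ip{\nabla\psi(x)}{\cdot}+(1+\sigma^2)D_f(\cdot,x)$. The three-point inequality
for relatively smooth functions \cite{LFN} gives
\[
\psi(x^+)-\psi(x^*)+(1+\sigma^2)D_f(x^*,x^+)\le\sigma^2D_f(x^*,x).
\]
So $O((1+\sigma^2)\log\kappa)$ steps and a final best response suffice. Each
step consists of one maximization in $y$ and one minimization in $x$. The errors
enter the recursion additively, and all Lipschitz constants involved are
polynomial in $\kappa$. It is thus enough to solve these problems to accuracy
$\kappa^{-C}\|z^*\|$, which takes $O(\sqrt\kappa\log\kappa)$ queries each.
\end{proof}

The exponent $1/2$ is optimal already for $K=0$ \cite{Nes}.

\subsection{Nonlinear coupling}

For nonlinear coupling, $\psi$ may be much more curved than the function
$\cL(\cdot,y(x))$, in which the opponent is frozen. The next lemma shows that
the frozen function still provides a useful descent direction. Its proof
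releases the opponent gradually, and loses an amount proportional to $q$ at
each scale.

\begin{lemma}\label{lem:desc}
Let $\sigma\le1$ and $\mu_x,\mu_y\in[1/\kappa,\kappa]$. Fix $x$ with
$E:=\psi(x)-\min\psi>0$, let $y=y(x)$, and let $x+u$ minimize $\cL(\cdot,y)$.
Then there is a power of two $s\in[\kappa^{-C},\kappa^C]$ such that
\[
\psi(x)-\psi(x+su)\ge c\,\kappa^{-8q}E
\Bigl(\frac{\mu_xE}{\|\nabla\psi(x)\|^2}\Bigr)^{1/6}.
\]
\end{lemma}

\begin{proof}
Put $D=\psi(x)-\cL(x+u,y)$ and $p=-\ip{\nabla\psi(x)}{u}$. Then
$p\ge D\ge\max\{E,\mu_x\|u\|^2/2\}$. For $\nu\ge\mu_y$ and $s\ge0$, define
\[
h_\nu(s)=\psi(x)-\max_{y'}\Bigl\{\cL(x+su,y')-\frac{\nu-\mu_y}2\|y'-y\|^2\Bigr\},
\]
and let $y_\nu(s)$ be the maximizer. The function $h_\nu$ is strongly concave
with Lipschitz derivative. It satisfies $h_\nu(0)=0$ and $h_\nu'(0)=p$, and
$y_\nu(0)=y$.

For two values of $s$, the optimality condition gives $\Delta G^y=-\nu\Delta y$.
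By \eqref{two} and \eqref{coco},
\[
\nu\|\Delta y\|^2\le q_\nu\ip{\Delta G^x}{\Delta x}\le-q_\nu\,\Delta h_\nu'\,\Delta s,
\qquad q_\nu:=\min\{q,2/\nu\}.
\]
Hence $\nu\|y_\nu'\|^2\le-q_\nu h_\nu''$ almost everywhere. The envelope theorem
now gives
\begin{equation}\label{flow}
\nu\,\partial_\nu h_\nu(s)=\frac\nu2\|y_\nu(s)-y\|^2
\le\frac{q_\nu}2\Bigl(\int_0^s\sqrt{-h_\nu''(r)}\,dr\Bigr)^2 .
\end{equation}

Let $T(\nu)=\max_{s>0}s^{-1/4}h_\nu(s)>0$, and let $s$ be a maximizer. Then
$h_\nu(r)\le Tr^{1/4}$ for all $r$, with equality at $s$, and
$h_\nu'(s)=\frac14Ts^{-3/4}$. Two integrations by parts yield
\[
\int_0^sr^{7/8}(-h_\nu'')\,dr=-s^{7/8}h_\nu'(s)+\frac78s^{-1/8}h_\nu(s)
+\frac7{64}\int_0^sr^{-9/8}h_\nu\,dr\le\frac32Ts^{1/8}.
\]
Since $\int_0^sr^{-7/8}dr=8s^{1/8}$, the Cauchy--Schwarz inequality bounds the
squared integral in \eqref{flow} by $12Ts^{1/4}$.

Locally in $\nu$, the maximizers stay in a compact subset of $(0,\infty)$. So
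$T$ is locally Lipschitz, and $T'=s^{-1/4}\partial_\nu h_\nu(s)$ wherever $T$ is
differentiable. Thus $\nu T'\le6q_\nu T$. Moreover, $T(\nu)\ge h_\nu(1)\to D$ as
$\nu\to\infty$, and $\int_{\mu_y}^\infty q_\nu\,d\nu/\nu\le q\log\kappa+2$. We
conclude that
\[
T(\mu_y)\ge e^{-12}\kappa^{-6q}D .
\]

Now take $\nu=\mu_y$, so that $h_\nu(s)=\psi(x)-\psi(x+su)$. At a maximizer,
$Ts^{1/4}=h_\nu(s)\le ps$. Hence $s\ge(T/p)^{4/3}$ and
$h_\nu(s)\ge T^{4/3}p^{-1/3}$. The asserted decrease at this $s$ follows from
$p\le\|\nabla\psi(x)\|\sqrt{2D/\mu_x}$ and $D\ge E$.

It remains to locate $s$. Smoothness of $\cL(\cdot,y)$ gives
$p\le(1+\mu_x)\|u\|^2\le2(1+\kappa)D$, so $s\ge\kappa^{-C}$. Strong convexity
gives $0<h_\nu(s)\le D-\mu_x(s-1)^2\|u\|^2/2$, so $s\le\kappa^C$. By concavity,
rounding $s$ down to a power of two loses at most a factor $2$.
\end{proof}

\begin{theorem}\label{thm:bal}
Under Assumption~\ref{ass} with $\kappa_x=\kappa_y=\kappa$, the distance to
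$z^*$ can be halved with
\[
\kappa^{\frac12+32q}\,(C\log\kappa)^{C/q}
\]
queries.
\end{theorem}

\begin{proof}
If $q\ge1/64$, the extragradient method suffices. So let $q<1/64$, which implies
$\sigma\le1$, and put $n=\kappa^{16q}$. For $a,b\in[1/\kappa,\kappa]$, let
$H(a,b)$ be the number of queries needed to halve the distance when $\kappa_x=a$
and $\kappa_y=b$. We claim that, for $a\ge1$,
\begin{equation}\label{rec}
H(a,b)\le Cn\log^3\kappa\,\bigl(H(a/n^4,b)+\sqrt{a+b}\bigr).
\end{equation}

One round, started at $x'$, has three steps.
\begin{enumerate}
\item Find the saddle point $(x,y(x))$ of $\cL+\frac\lambda2\|\cdot-x'\|^2$,
where $\lambda=(n^4-1)\mu_x$. This problem has condition numbers $a/n^4$ and $b$.
\item Compute the direction $u$ of Lemma~\ref{lem:desc}.
\item Among $s=0$ and the $O(\log\kappa)$ values of $s$ in that lemma, choose
the point $x+su$ with the smallest value of $\psi$.
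\end{enumerate}
Let $E=\psi(x)-\min\psi$. If $\psi(x')-\psi(x)\ge E/n$, the first step already
divides $\psi-\min\psi$ by $1+1/n$. Otherwise, $\nabla\psi(x)=\lambda(x'-x)$ and
convexity give
\[
\|\nabla\psi(x)\|^2\le\lambda\bigl(\psi(x')-\psi(x)\bigr)\le n^3\mu_xE .
\]
By Lemma~\ref{lem:desc}, the third step then decreases $\psi$ by at least
$c\kappa^{-8q}n^{-1/2}E=cE/n$. In both cases a round multiplies
$\psi-\min\psi$ by at most $1-c/n$.

We next account for inexact solves. Let $R$ be the initial distance to $z^*$.
The function $\psi$ is $(1/\kappa)$-strongly convex, and $\nabla\psi$ and both
best-response maps are $\kappa^C$-Lipschitz. Initially
$\psi(x')-\min\psi\le\kappa^CR^2$. As long as this holds, all points of a round
lie within $\kappa^{O(1)}R$ of $z^*$.

Fix any constant $C'$. Use $O(\log\kappa)$ halvings in the first step, and
$O(\sqrt{a+b}\log\kappa)$ queries for each minimization or maximization in the
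other two. All candidate points and their values are then accurate enough to
perturb the contraction by at most $\kappa^{-C'}R^2$. For large $C'$, the bound
on $\psi(x')-\min\psi$ is preserved. After $O(n\log\kappa)$ rounds and a final
best response, the distance to $z^*$ is at most $R/2$. This proves \eqref{rec}.

The same estimate holds with the players exchanged. Put
$\kappa_j=\kappa n^{-4j}$ and $J=\lceil1/(64q)\rceil$. Applying \eqref{rec} once
to each player gives
\[
H(\kappa_j,\kappa_j)\le Cn^2\log^6\kappa\,
\bigl(H(\kappa_{j+1},\kappa_{j+1})+\sqrt{\kappa_j}\bigr),\qquad0\le j<J .
\]
Since $\kappa_J\le1$, the extragradient method gives $H(\kappa_J,\kappa_J)\le C$.
Finally, $n^{2j}\sqrt{\kappa_j}=\sqrt\kappa$ and $n^{2J}\le n^2\sqrt\kappa$.
Unrolling the recursion, we obtain
$H(\kappa,\kappa)\le n^2\sqrt\kappa\,(C\log\kappa)^{6J}$.
\end{proof}

\begin{corollary}\label{cor:up}
Let Assumption~\ref{ass} hold with $\mu_x=\mu_y=0$, and suppose that there is a
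saddle point with $\|z^*\|\le R$. For $0<\varepsilon\le R$, a point with residual
at most $\varepsilon$ and gap at most $3R\varepsilon$ can be found with
$\widetilde O((R/\varepsilon)^{1/2+32q})$ queries. For bilinear problems,
$\widetilde O((R/\varepsilon)^{1/2})$ queries suffice. Here $\sigma$ is fixed
and $\widetilde O$ hides logarithmic factors.
\end{corollary}

\begin{proof}
Let $z_\mu$ solve \eqref{prob} with $\mu_x=\mu_y=\mu=\varepsilon/(2R)$.
Monotonicity gives $\|z_\mu\|\le R$, so $\|G(z_\mu)\|\le\varepsilon/2$. With
$\kappa=1/\mu$, a point $z$ with $\|z-z_\mu\|\le\varepsilon/2$ is reached after
$O(\log\kappa)$ halvings. Its residual is at most $\varepsilon$, and its gap is
at most $\ip{G(z)}{z-z^*}\le3R\varepsilon$.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}

The hard instance is a chain, as in \cite{Nes,OX,ZHZ}. A different nonlinear
chain appears in \cite{Pod}. Let $\gamma=1+\cos\phi\in(1,2)$, so that
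$2-\gamma=q\gamma$, and let $a=1/11$. Our links are
\[
\chi(s,t)=\frac a\gamma\,s_+^{\gamma}\,t^{2-\gamma},\qquad s\in\R,\ t\ge0 .
\]
They are convex-concave. On $s\ge0$ they interpolate between Nesterov's
quadratic link ($\gamma=2$) and the bilinear link ($\gamma=1$).

For $\xi=(\xi_{-1},\dots,\xi_d)$ and $t=(t_1,\dots,t_d)\ge0$, put
\[
s_l=-\tfrac12\xi_{l-2}+\tfrac32\xi_{l-1}-\xi_l,\qquad
\Lambda(\xi,t)=\sum_{l=1}^d\chi(s_l,t_l)-b_{-1}\xi_{-1}-b_0\xi_0 .
\]
The numbers $b_{-1},b_0$ are chosen below. We smooth $\Lambda$ by its Moreau
envelope:
\begin{equation}\label{env}
\Phi(x,y)=\min_\xi\max_{t\ge0}
\Bigl\{\Lambda(\xi,t)+\tfrac12\|\xi-x\|^2-\tfrac12\|t-y\|^2\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:chain}
The function \eqref{env} has the following properties.
\begin{itemize}
\item[(i)] It satisfies Assumption~\ref{ass}.
\item[(ii)] If $j\ge0$ and $x_l=y_l=0$ for all $l>j$, then both components of
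$G(x,y)$ vanish at all indices $l>j+3$.
\end{itemize}
\end{lemma}

\begin{proof}
Problem \eqref{env} has a unique saddle point $(\xi,t)$, and the order of
minimization and maximization is irrelevant. Hence $\Phi(\cdot,y)$ and
$-\Phi(x,\cdot)$ are Moreau envelopes of convex functions, and
\[
G^x=x-\xi=\nabla_\xi\Lambda(\xi,t),\qquad G^y=y-t=-\pi .
\]
Here $\pi_l$ is a supergradient at $t_l$ of $\chi(s_l,\cdot)$ on $[0,\infty)$.
The saddle subdifferential of $\Lambda$ is monotone, so
$\ip{\Delta G}{\Delta z}\ge\|\Delta G\|^2$. Thus $G$ is $1$-Lipschitz. With
$f_l=\partial_s\chi(s_l,t_l)$, we also have
\[
q\ip{\Delta G^x}{\Delta x}+\ip{\Delta G^y}{\Delta y}
\ge\sum_l(q\,\Delta f_l\,\Delta s_l-\Delta\pi_l\,\Delta t_l).
\]

We show that each summand is nonnegative, and drop the index $l$. If $s\le0$,
then $f=0$, $\pi\ge0$ and $\pi t=0$. If $s>0$, then $t>0$, because the slope at
$t=0$ is infinite. With $\tau=s/t$ we then have $f=at\tau^{\gamma-1}$ and
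$\pi=aqt\tau^\gamma$. In all cases $f,\pi\ge0$ and $qfs=\pi t$. For two points,
the summand therefore equals
\[
\pi t'+\pi't-q(fs'+f's).
\]
This is nonnegative if $s\le0$ or $s'\le0$. Otherwise it equals
$aq\,tt'(\tau^{\gamma-1}-\tau'^{\,\gamma-1})(\tau-\tau')\ge0$.
Proposition~\ref{prop:two} now gives (i).

For (ii), we may assume $j+3<d$. Solve \eqref{env} with $d$ replaced by $j+3$,
and extend the solution by zeros. It suffices to check that $s_l\le0$ for
$l>j+3$. Indeed, the additional links then have $f_l=0$, and $t_l=0$ is optimal
for them. The optimality conditions of the shorter problem give
\[
\xi_{j+1}=f_{j+1}-\tfrac32f_{j+2}+\tfrac12f_{j+3},\qquad
\xi_{j+2}=f_{j+2}-\tfrac32f_{j+3},\qquad\xi_{j+3}=f_{j+3}.
\]
Hence
$s_{j+3}=-\frac12f_{j+1}+\frac94f_{j+2}-\frac72f_{j+3}\le\frac94f_{j+2}$.
Since $y_{j+3}=0$, we have
$t_{j+3}=(aq)^{1/\gamma}(s_{j+3})_+\le(s_{j+3})_+$. It follows that
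$f_{j+3}\le a(s_{j+3})_+\le\frac29f_{j+2}$. Therefore
\[
s_{j+4}=-\tfrac12f_{j+2}+\tfrac94f_{j+3}\le0,\qquad
s_{j+5}=-\tfrac12f_{j+3}\le0,
\]
and all later $s_l$ vanish.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\sigma<\infty$, $\kappa_x,\kappa_y\ge1$ and $\kappa_x\kappa_y^q\ge7200$.
For every deterministic method that makes $N$ queries, there is an instance
satisfying Assumption~\ref{ass} on which its output $z$ obeys
\[
\|z-z^*\|\ge\frac14
\exp\Bigl(-\frac{170N}{\sqrt{\kappa_x\kappa_y^{\,q}}}\Bigr)\|z^*\|>0 .
\]
\end{theorem}

\begin{proof}
We first locate the saddle point. Put $\hat\mu_i=\mu_i/(1+\mu_i)$. For
\eqref{env}, the equation $F(z)=0$ means that $x=\xi/(1+\mu_x)$,
$y=t/(1+\mu_y)$, and
\begin{equation}\label{kkt}
\nabla_\xi\Lambda(\xi,t)=-\hat\mu_x\xi,\qquad\pi=\hat\mu_yt .
\end{equation}
We try $\xi_l=r^l$ with $2/3\le r<1$. Then $s_l=r^l(1-r)(2r-1)/(2r^2)>0$. The
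second equation in \eqref{kkt} holds for $t_l=(aq/\hat\mu_y)^{1/\gamma}s_l$.
This choice gives
\[
f_l=ws_l,\qquad w=a\Bigl(\frac{aq}{\hat\mu_y}\Bigr)^q
\ge a^2e^{-1/e}\kappa_y^q\ge\frac{\kappa_y^q}{200}.
\]
For $1\le l\le d-2$, the first equation in \eqref{kkt} reads
$\hat\mu_x\xi_l=f_l-\frac32f_{l+1}+\frac12f_{l+2}$, that is,
\[
\frac{\hat\mu_x}w=(1-r)^2\,\frac{(2-r)(2r-1)}{4r^2}.
\]
The last fraction is at least $1/4$ on $[2/3,1]$, and
$\hat\mu_x/w\le200/(\kappa_x\kappa_y^q)\le1/36$. So this equation has a solution
$r\in[2/3,1)$, and
\begin{equation}\label{r}
4\log\frac1r\le6(1-r)\le12\sqrt{\frac{\hat\mu_x}w}
\le\frac{170}{\sqrt{\kappa_x\kappa_y^q}} .
\end{equation}
Choose $b_{-1},b_0$ so that \eqref{kkt} also holds at the indices $-1$ and $0$.
Only the equations at $d-1$ and $d$ are then violated, by $O(r^d)$ as
$d\to\infty$. Thus the point $(\xi+\nabla_\xi\Lambda,\,t-\pi)$ has residual
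$O(r^d)$. By strong monotonicity, $z^*$ is within $O(r^d)$ of a nonzero vector
whose two blocks are geometric with ratio $r$.

We now use the resisting oracle of \cite{NY}. The method is run on
$\Phi(P^\top x,Q^\top y)$, where the columns of the orthogonal matrices $P,Q$
are fixed during the run. Suppose that the columns with index at most $j$ are
fixed, starting with $j=0$. When a query arrives, choose the columns with index
$j+1$ so that the query lies in the span of the fixed columns. Then fix three
more columns of each matrix arbitrarily. By Lemma~\ref{lem:chain}(ii), the
answer does not depend on the remaining columns.

After $N$ queries, the output can likewise be placed in the span of the columns
with index at most $4N+1$. Its error is then at least the norm of the remaining
coordinates of $z^*$. As $d\to\infty$, this norm is at least
$(r^{4N+3}-o(1))\|z^*\|$. Since $r^3\ge8/27>1/4$, the theorem follows from
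\eqref{r}.
\end{proof}

\begin{corollary}\label{cor:low}
Let $0<\sigma<\infty$. For every deterministic method that makes $N\ge1$
queries, there is a merely convex-concave instance satisfying
Assumption~\ref{ass}, with a unique saddle point $z^*\ne0$, on which the output
$z$ obeys
\[
\|F(z)\|\ge\frac{c\,\|z^*\|}{N^{1+\cos\phi}},\qquad
\cL(x,y^*)-\cL(x^*,y)\ge\frac{c\,\|z^*\|^2}{N^{1+\cos\phi}} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\kappa_x=\kappa_y=\kappa=(170N)^\gamma$.
Then $\|z-z^*\|\ge\|z^*\|/(4e)$. Half of the resulting function $\cL$ satisfies
Assumption~\ref{ass}, so it can serve as $\Phi$ in an instance with
$\mu_x=\mu_y=0$. Its residual is at least $\|z-z^*\|/(2\kappa)$, and its gap is
at least $\|z-z^*\|^2/(4\kappa)$.
\end{proof}

For comparison, we record the bound for operators without saddle structure. For
methods that stay in the span of the observed values, it follows from classical
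matrix iteration theory; see \cite{Az}.

\begin{proposition}\label{prop:vi}
Consider $F(z)=Az+z/\kappa-b$, where $\|A\|\le1$ and the numerical range of $A$
lies in $|\arg\lambda|\le\phi$. For $\kappa\ge C$, every deterministic method
needs at least $c\,\kappa^{\pi/(2\pi-2\phi)}$ evaluations of $F$ to halve the
distance to its zero.
\end{proposition}

\begin{proof}
Let $\beta=2-2\phi/\pi$ and
$(Az)_l=-\frac14\sum_{j\ge0}(-1)^j\binom\beta jz_{l-1+j}$ for $1\le l\le d$,
where entries outside this range are zero. This is a Toeplitz matrix with symbol
$-\zeta^{-1}(1-\zeta)^\beta/4$. At $\zeta=e^{-\mathrm i\omega}$,
$0<\omega<2\pi$, the symbol has modulus at most $1$ and argument
$-\phi(1-\omega/\pi)$. Hence $A$ is admissible.

Take $b$ supported on the first coordinate. Then an evaluation of $F$ extends
the support by at most one index. Define $r\in(0,1)$ by
$(1-r)^\beta=4r/\kappa$. For a suitable such $b$, the vector $z_l=r^l$ has a
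residual that tends to zero as $d\to\infty$. The resisting oracle above
therefore leaves a relative error of at least $r^{2N+2}-o(1)$ after $N$
evaluations. The claim follows from $1-r\le(4/\kappa)^{1/\beta}$.
\end{proof}

\begin{remark}
If $\sigma\le1/60$, then $64q\le16\sigma^2<\phi/\pi$. The upper bound of
Theorem~\ref{thm:bal} is then polynomially smaller than the lower bound of
Proposition~\ref{prop:vi}. For every $\sigma>0$, the upper bound of
Proposition~\ref{prop:bil} is polynomially smaller than the lower bound of
Theorem~\ref{thm:lower}. The separation of bilinear and nonlinear coupling in
\cite{Pod} occurs when the norm of the mixed Hessian is polynomially smaller
than $L$. Here the class is fixed by the single constant $\sigma$, and the two
convergence exponents differ.
\end{remark}

\section{Conclusion}\label{sec:con}

We studied explicit acceleration for saddle point problems whose coupling is
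bounded relative to their curvature. When
$\log\kappa_x\ge(\log\kappa_y)^{3/2}$, the optimal cost per digit is
$\Theta(\sqrt{\kappa_x\kappa_y^q})$ with $q=\tan^2(\phi/2)$. In the merely
convex-concave case, the results answer the two questions raised by \cite{HF}
within this class. The linear systems can be dropped for bilinear coupling, and
both the gap and the residual then decay like $1/k^2$ up to logarithms. For
nonlinear coupling this rate is impossible, however small the relative coupling
is.

For equal condition numbers we have determined the order of the loss, which is
quadratic in $\phi$, but not its exact value. It remains open whether the rate
$k^{-(1+\cos\phi)}$ of Corollary~\ref{cor:low} can be attained. The absolute
constants in our algorithms are not optimized, and Algorithm~\ref{alg} uses
unbounded memory. A version with short memory would be of practical interest.

\end{document}
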